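# Exact Interference Bounds and Breakdown Thresholds for the Volume Ratio Criterion of Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—The volume ratio criterion of Bounded Component Analysis (BCA) separates bounded, possibly dependent sources perfectly if their samples contain the vertices of a bounding box or are sufficiently scattered in it. An arbitrarily small perturbation can destroy either condition. We determine how the global maximizers behave when these conditions hold only approximately, for full column rank instantaneous mixtures of $p\ge2$ sources. If the symmetrized convex hull of the source samples lies between a box and its copy shrunk by a factor $\lambda<\sqrt2$, the worst-case peak interference ratio is exactly $(\lambda-1)/(1+\lambda-\lambda^2)$, for every $p$. For $\lambda\ge\sqrt2$, no method guarantees a bound below one. We then weaken the inner inclusion by intersecting the normalized box with a ball of fixed radius $\rho>1$. As $p\to\infty$, the criterion has a sharp worst-case breakdown threshold at $\lambda-1\sim(\rho-1/\rho)/\sqrt p$, and we find the limit of its worst-case peak interference below this threshold.

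**Index Terms**—Bounded Component Analysis, Blind Source Separation, Dependent Sources, Robustness, Sufficient Scattering, Maximal Minors.

## I. INTRODUCTION

Blind Source Separation aims to recover signals from mixtures formed by an unknown system. Some knowledge of the signals is indispensable, and the classical choice is statistical independence. When the signals are bounded, the shape of their support can take over this role.

Range-based contrasts were first developed for independent sources, by Pham [2] and by Vrins, Lee and Verleysen [3], among others. Cruces [4] founded Bounded Component Analysis by replacing independence with a product structure of the convex support, and later treated noisy mixtures [5]. Erdogan [1] gave a deterministic formulation, which maximizes the ratio between the volumes of the covariance ellipsoid and the bounding box of the outputs. Theorem 1 of [1] states that the global maximizers are exactly the perfect separators under the following assumption, called **(A1)**: all $2^p$ vertices of the nondegenerate source bounding box are samples.

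Tatli and Erdogan [6] proved identifiability for determinant maximization under the weaker *sufficiently scattered* condition. It requires the sample hull to contain the largest ellipsoid inscribed in the box, with a restriction on tangency. Hu and Huang obtained results of this kind for the minimum volume enclosing parallelotope [7] and for complex sources [8]. These theorems concern exact data. Their hypotheses place the center of every facet of the box in the sample hull, and an arbitrarily small perturbation can prevent this.

The closest robustness theorem known to us is that of Barbarino, Gillis and Saha [9], for minimum volume *simplex* factorization. It uses an expanded scattering condition, equivalent to the pixel purity condition of Lin et al. [10]. Its error bound has square-root order in the noise, or linear order near separability, and contains polynomial factors in the dimension. Our scattering assumption adapts their idea to the box. The models and error measures differ, so the bounds are not directly comparable.

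This article replaces the conclusion of [1, Theorem 1] by exact worst-case performance laws under weaker hypotheses. The bounds apply to every output of every global maximizer.

- *Approximate vertex inclusion.* If the symmetrized hull is within a factor $\lambda<\sqrt2$ of a box, we find the exact worst-case peak interference, and it does not depend on $p$ (Theorem 1). The case $\lambda=1$ contains [1, Theorem 1]. The same law holds for complex sources with square reference boxes (Theorem 4).
- *Approximate scattering.* If the hull is only required to contain a shrunken intersection of the box with a ball, we give an explicit linear error bound for small shrinkage (Theorem 2). Its zero-error case covers all sufficiently scattered samples in the sense of [6]. For a fixed radius and $p\to\infty$, we find the exact breakdown constant and the limiting worst-case peak interference (Theorem 3).
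- *Limits for all methods.* No method improves the threshold $\sqrt2$ or, for a fixed radius, the order $p^{-1/2}$. The bounds of Theorems 1 and 2 are within factors $5$ and $4$ of the best possible (Theorem 5).

The proofs start from the row exchange argument familiar from maximal volume submatrices [11]. As in [1], they use Hadamard's inequality. The main new steps are an inequality for pairs of cofactors and an elimination procedure that preserves the scattering constraint. A threshold of $\sqrt2$ also occurs in Dor's theorem on almost isometric copies of $\ell_1$ in $L_1$ [12], which we do not use.

Section II fixes the setup. Sections III and IV treat approximate vertex inclusion and approximate scattering. Section V covers complex signals, and Section VI gives the lower bounds for arbitrary methods. Section VII evaluates the formulas, and Section VIII concludes.

*Notation:* Table I lists the main symbols.

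| Notation | Meaning |
|---|---|
| $Q_m$, $e_j$, $I$ | row $m$ of $Q$, coordinate vector, identity matrix |
| $q\cdot x$ | $\sum_j q_jx_j$ |
| $B$ | the cube $[-1,1]^p$ |
| $C_\gamma$ | $\{x:\lVert x\rVert_\infty\le1,\ \lVert x\rVert_2\le\gamma\}$, in the dimension given by the context |
| $h_K(q)$, $h_\gamma(q)$ | $\max_{x\in K}q\cdot x$, and the same for $K=C_\gamma$ |
| $M(A)$ | largest modulus of a minor of $A$ of any order, the empty minor being $1$ |
| $f$ | $(0,1,\dots,1)/\sqrt{p-1}$ |

TABLE I: Notation.

## II. BOUNDED COMPONENT ANALYSIS SETUP

We use the instantaneous model of [1].

- The source samples form a finite set $S=\{s(1),\dots,s(L)\}\subset\mathbb R^p$, with $p\ge2$.
- The mixtures are $y(k)=Hs(k)$, where $H$ has full column rank.
- The outputs are $z(k)=Wy(k)\in\mathbb R^p$.

Let $\hat\Sigma_z$ be the sample covariance of the outputs. Up to a constant, the volume ratio is

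$$J_1(W)=\frac{\sqrt{\det\hat\Sigma_z}}{\prod_{m}\big(\max_k z_m(k)-\min_k z_m(k)\big)} .$$

Let $\Delta$ be a positive diagonal matrix holding the half side lengths of a *reference box*. It is used only in the analysis. The normalized overall map is $Q=WH\Delta$, and every $p\times p$ matrix $Q$ arises from some $W$. For $\nu=1,2$ we define the interference ratio

$$D_\nu(Q)=\min_{\pi}\ \max_m\ \frac{\|Q_m-Q_{m\pi(m)}e_{\pi(m)}\|_\nu}{|Q_{m\pi(m)}|}.$$

Here $\pi$ runs over permutations, and a zero denominator gives $+\infty$. Thus $D_1$ is the peak interference ratio of the worst output, and $D_2$ is its Euclidean counterpart. Both vanish exactly for perfect separators. The inequality $D_1<1$ means that each output is dominated by a different source.

## III. VOLUME RATIO UNDER APPROXIMATE VERTEX INCLUSION

### A. Geometric Objects

The output ranges depend on the samples only through the **symmetrized hull**

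$$K=\tfrac12\Delta^{-1}(\operatorname{conv}S-\operatorname{conv}S).$$

Indeed, output $m$ has range $2h_K(Q_m)$. When $K$ has interior points, $J_1$ is therefore a positive constant times

$$\frac{|\det Q|}{\prod_m h_K(Q_m)}. \tag{1}$$

We compare $K$ with the **rounded box** $C_\rho$, where $1<\rho\le\sqrt p$.

**Assumption (A2)**, with parameters $\rho$ and $\lambda=1+\varepsilon\ge1$:

$$\lambda^{-1}C_\rho\subseteq K\subseteq B .$$

We make three observations.

- Since $C_{\sqrt p}=B$, (A1) implies (A2) with $\rho=\sqrt p$ and $\lambda=1$.
- Suppose that $S\subset B$ and that, for each sign vector $v$, some sample satisfies $v_js_j\ge1/\lambda$ for all $j$. Then $h_K\ge\lambda^{-1}\|\cdot\|_1$, so (A2) holds with $\rho=\sqrt p$.
- A set $S\subset B$ is sufficiently scattered in the sense of [6] if its hull contains the unit ball and the polar of its hull meets the unit sphere only at the points $\pm e_j$. The finitely many other vertices of the polar then have norm at most $1/\rho$ for some $\rho\in(1,\sqrt p\,]$. Hence $C_\rho\subseteq\operatorname{conv}S$, and (A2) holds with $\lambda=1$.

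Let $V_\nu(p,\rho,\lambda)$ be the supremum of $D_\nu(Q)$ over all $(H,S,\Delta)$ satisfying (A2) and all global maximizers of $J_1$. It is nondecreasing in $\lambda$.

Call a square matrix *minor-maximal* if $|\det Q|=M(Q)$. Such a matrix has $|\det Q|\ge1$. Its Schur complements are also minor-maximal. This is because a minor of a Schur complement, multiplied by the determinant of the pivot block, is a minor of $Q$ up to sign.

**Lemma 1:**

(i) Assume (A2), and scale the rows of a global maximizer so that $h_K(Q_m)=1$. Then $Q$ is minor-maximal and $h_\rho(Q_m)\le\lambda$ for all $m$.

(ii) Let $N$ have $p$ columns and rows with $h_\rho(N_i)\le\lambda$. Let $S$ be the vertex set of $K_N=\{x\in B:\|Nx\|_\infty\le1\}$, and let $\Delta=I$. Then $K=K_N$ satisfies (A2). Given a minor of $N$ of modulus $M(N)$, the rows of $N$ that it uses, together with the $e_j$ for the columns that it omits, form a global maximizer.

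*Proof:* (i) Assumption (A2) gives $h_\rho\le\lambda h_K$ and $h_K(e_j)\le1$. Given a minor of $Q$, replace the unused rows by the $e_j$ for the unused columns. The value of (1) at the new matrix is at least the modulus of the minor. By optimality it is at most $|\det Q|$.

(ii) The inclusions in (A2) are immediate. The set $\{q:h_K(q)\le1\}$ is the convex hull of the vectors $\pm e_j$ and $\pm N_i$. By multilinearity, the largest determinant with rows in this set is attained at these vectors. It therefore equals $M(N)$. ∎

### B. The Exact Interference Law

**Theorem 1:** For every $p\ge2$ and $1\le\lambda<\sqrt2$,

$$V_1(p,\sqrt p,\lambda)=\tau(\lambda):=\frac{\lambda-1}{1+\lambda-\lambda^2}<1 .$$

That is, if $\lambda^{-1}B\subseteq K\subseteq B$, every global maximizer of $J_1$ satisfies $D_1\le\tau(\lambda)$. Equality occurs for a sample set whose bounding box is the reference box.

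The proof rests on a determinant inequality.

**Lemma 2:** Let $1\le\lambda\le\sqrt2$. Let $A$ be a real or complex square matrix whose rows have $\ell_1$ norm at most $\lambda$, and let $A'$ be $A$ without its first column. Then $|\det A|\le\lambda M(A')$.

*Proof:* We use induction on the order. Order one is clear.

Suppose first that some nonzero entry $A_{ij}$ with $j\ne1$ satisfies $|A_{ij}|\ge\frac12\|A_i\|_1$. Use it as a pivot, and let $R$ be the Schur complement. Each row $l\neq i$ loses the entry $A_{lj}$ and gains a vector of $\ell_1$ norm at most $|A_{lj}|$. Its norm therefore does not increase. By induction,

$$|\det A|=|A_{ij}|\,|\det R|\le\lambda|A_{ij}|\,M(R')\le\lambda M(A').$$

Otherwise, every row $a$ satisfies $|a_j|\le\frac12\|a\|_1$ for $j\ne1$. If $|a_1|>\sum_{j\ne1}|a_j|$, reduce the modulus of $a_1$ to this sum and keep its phase. If not, leave it unchanged. This gives

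$$a=\alpha e_1+b,\qquad |\alpha|+\|b\|_1=\|a\|_1,\qquad \|b\|_\infty\le\tfrac12\|b\|_1 .$$

In particular, $\|b\|_2\le\|b\|_1/\sqrt2$. So $a$ is a convex combination of a multiple of $e_1$ of norm at most $\lambda$ and a vector of Euclidean norm at most $\lambda/\sqrt2\le1$.

Expand $\det A$ multilinearly in these combinations. Terms containing two multiples of $e_1$ vanish. By Hadamard's inequality, every other determinant in the expansion has modulus at most $\lambda$. Hence $|\det A|\le\lambda\le\lambda M(A')$. ∎

*Proof of Theorem 1:* By Lemma 1, we may take $Q$ minor-maximal with $\|Q_m\|_1\le\lambda$ for all $m$. Fix $m$, and let $x$ be column $m$ of $Q^{-1}$. We claim that

$$|x_j|\le1,\qquad |x_j|+|x_l|\le\lambda\quad(j\ne l). \tag{2}$$

The first bound follows from Cramer's rule. For the second, choose $|\omega|=1$ with $|x_j+\omega x_l|=|x_j|+|x_l|$. Replacing row $m$ of $Q$ by $e_j+\omega e_l$ gives a determinant of modulus $(|x_j|+|x_l|)|\det Q|$.

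In that matrix, subtract $\omega$ times column $j$ from column $l$, and expand along row $m$. What remains is a matrix of order $p-1$ with row $\ell_1$ norms at most $\lambda$. Without its modified column, it is a submatrix of $Q$. Lemma 2 bounds its determinant by $\lambda M(Q)=\lambda|\det Q|$, which proves (2).

Let $\xi_1\ge\xi_2$ be the two largest moduli among the entries of $x$, and let $\pi(m)$ be an index attaining $\xi_1$. Put $a=|Q_{m\pi(m)}|$ and $b=\|Q_m\|_1-a$. Then

$$1=Q_m\cdot x\le a\xi_1+b\xi_2 .$$

If $a\le b$, the right side is at most $(a+b)(\xi_1+\xi_2)/2\le\lambda^2/2<1$. Therefore $a>b$, and (2) gives

$$1\le(a-b)\xi_1+b(\xi_1+\xi_2)\le a+\varepsilon b. \tag{3}$$

It follows that $a+b\le\lambda\le\lambda(a+\varepsilon b)$. Rearranging gives $b/a\le\varepsilon/(1-\lambda\varepsilon)=\tau(\lambda)$.

The map $\pi$ is injective. Indeed, suppose that $\pi(m')=\pi(m)$ for some $m'\ne m$, and let $a'>b'$ be the corresponding quantities for row $m'$. Then $|Q_{m'}\cdot x|\ge(a'-b')\xi_1>0$, whereas $Q_{m'}\cdot x=0$. This proves $D_1(Q)\le\tau(\lambda)$.

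For equality, set

$$T=\begin{bmatrix}a&b\\-\varepsilon&1\end{bmatrix},\qquad a=\frac{1-\lambda\varepsilon}{1-\varepsilon},\qquad b=\frac{\varepsilon}{1-\varepsilon}. \tag{4}$$

Both rows have $\ell_1$ norm $\lambda$, all entries have modulus at most one, and $\det T=1$. By Lemma 1(ii) with $N=[T\ \ 0]$, the matrix $T\oplus I$ is a global maximizer. Its peak interference ratio is $b/a=\tau(\lambda)$. Finally, $K_N$ contains every $\pm e_j$, so its bounding box is $B$. ∎

*Remarks:*

- For $\lambda=1$, all maximizers are perfect separators. Since $J_1$ is invariant under row scalings and permutations, all perfect separators are maximizers. This recovers [1, Theorem 1].
- The criteria $J_{2,r}$ of [1] replace the product of the ranges by the $p$th power of their $\ell_r$ norm, where $1\le r\le\infty$. By the power mean inequality, their maximizers are the maximizers of $J_1$ scaled to equal output ranges. Theorems 1–3 therefore hold for this whole family.

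### C. Bounded Noise

**Corollary 1:** Let $H$ be square, let $S$ satisfy (A1), and let $\Delta$ hold the half ranges of the sources. Suppose that $J_1$ is computed from $y(k)=Hs(k)+n(k)$, where

$$\|\Delta^{-1}H^{-1}n(k)\|_\infty\le\eta<3-2\sqrt2 .$$

Then every global maximizer satisfies

$$D_1(WH\Delta)\le\frac{2\eta(1-\eta)}{1-4\eta-\eta^2},$$

and this bound is attained for every $p\ge2$.

*Proof:* The symmetrized hull of the points $s(k)+H^{-1}n(k)$ has support function between $(1-\eta)\|\cdot\|_1$ and $(1+\eta)\|\cdot\|_1$. Apply Theorem 1 with reference box $(1+\eta)\Delta$ and $\lambda=(1+\eta)/(1-\eta)$.

Conversely, any finite subset of $(1+\eta)B$ that contains the vertices of $(1-\eta)B$ is an admissible noisy sample set. To obtain the clean samples, divide these vertices by $1-\eta$ and the other points by $1+\eta$. Take the vertices of $(1-\eta)B$ together with those of $(1+\eta)K_N$, where $N=[T\ \ 0]$ comes from (4). Their hull is $(1+\eta)K_N$, so equality is attained. ∎

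## IV. EXTENSION TO APPROXIMATELY SCATTERED SOURCES

### A. The Breakdown Threshold

For $\rho<\sqrt p$, (A2) permits the samples to stay far from every vertex. Define

$$\kappa=\sqrt{\rho^2-1},\qquad \bar\kappa=\min\{\kappa,1\},\qquad \beta=\frac\rho\kappa,\qquad \varepsilon_*=\frac{\kappa^2}{\rho\sqrt p}=\frac{\rho-1/\rho}{\sqrt p}.$$

**Theorem 2:** If $p\ge2$, $1<\rho\le\sqrt p$ and $0\le\varepsilon\le\varepsilon_*/10$, then

$$V_1\le\frac{2\varepsilon\sqrt{p-1}}{\kappa},\qquad V_2\le\frac{2\varepsilon}{\bar\kappa}.$$

The next theorem describes the whole range of $\varepsilon$ in high dimension.

**Theorem 3:** Fix $\rho>1$. Let $p\to\infty$, with $\varepsilon/\varepsilon_*\to t\in[0,\infty]$.

(i) If $t<1$, then $V_2=O(\varepsilon)$ and

$$V_1\longrightarrow\frac{t\kappa}{\rho\,(1-\sigma(t))},\qquad\text{where}\quad \sigma(t)=t\max\Big\{\frac\kappa\rho,\ \frac1{\sqrt{\rho^2-t^2\kappa^2}}\Big\}.$$

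(ii) If $t\ge1$, then $V_1\to\infty$. If $t>1$, then also $V_2\ge\kappa$ for all large $p$.

The function $\sigma(\cdot)$ is a continuous increasing bijection of $[0,1]$. Its inverse is

$$g(\sigma)=\frac{\sigma\rho}{\max\{\kappa,\sqrt{1+\sigma^2\kappa^2}\}}. \tag{5}$$

### B. Elimination in the Rounded Box

The norm $h_\gamma$ is nondecreasing in the moduli of the entries. It is bounded by both $\|\cdot\|_1$ and $\gamma\|\cdot\|_2$. The definition of $C_\gamma$ also gives

$$\|r\|_2\le h_\rho(r)\le\beta h_\kappa(r),\qquad \bar\kappa\|r\|_2\le h_\kappa(r),\qquad \frac{\kappa}{\sqrt n}\|r\|_1\le h_\kappa(r). \tag{6}$$

The last inequality holds when $r$ has at most $n$ nonzero entries and $\kappa\le\sqrt n$.

**Lemma 3:** Let $q=\alpha e_j+r$ with $r_j=0$, and put $\bar\rho=\min\{\rho,\sqrt2\}$.

(i) $|\alpha|+h_\kappa(r)\le h_\rho(q)$.

(ii) If $\|r\|_2\le\kappa|\alpha|$, then $h_\rho(q)\le|\alpha|+\kappa\|r\|_2$.

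(iii) If $h_\rho(q)\le\lambda$, then $\|q\|_2\le\max\{\lambda/\bar\rho,\ (\lambda+\|q\|_\infty)/2\}$.

*Proof:* We may assume that $\alpha\ge0$ and $q\ne0$.

(i) If $x\in C_\kappa$ and $x_j=0$, then $e_j+x\in C_\rho$.

(ii) Put $c=\|r\|_2/\kappa$ and write $q=(\alpha-c)e_j+(ce_j+r)$. The second term has Euclidean norm $c\rho$. Hence $h_\rho(q)\le\alpha-c+c\rho^2$.

(iii) Choose $j$ with $\alpha=\|q\|_\infty$. If $\|r\|_2\le\bar\kappa\alpha$, then (i) and (6) give

$$\|q\|_2\le\alpha+\bar\kappa\|r\|_2/2\le(\alpha+\lambda)/2 .$$

Otherwise $\bar\rho\alpha<\|q\|_2$. Then $\bar\rho q/\|q\|_2\in C_\rho$, so $\bar\rho\|q\|_2\le\lambda$. ∎

Let $\mathcal I$ be a proper subset of the indices of a square matrix $Q$. When the principal block $Q_{\mathcal{II}}$ is invertible, let $R$ be its Schur complement and put $X=-Q_{\mathcal{II}}^{-1}Q_{\mathcal{II}^c}$. The *extension* $\hat x$ of a vector $x$ indexed by $\mathcal I^c$ equals $Xx$ on $\mathcal I$ and $x$ on $\mathcal I^c$. Thus

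$$Q_m\cdot\hat x=0\quad(m\in\mathcal I),\qquad Q_m\cdot\hat x=R_m\cdot x\quad(m\notin\mathcal I). \tag{7}$$

For empty $\mathcal I$, we take $R=Q$ and $\hat x=x$.

**Lemma 4:** Let $0<\delta<1$. Suppose that for each $j\in\mathcal I$ we have $Q_{jj}\ne0$ and $h_\kappa(r_j)\le\theta|Q_{jj}|$, where $r_j=Q_j-Q_{jj}e_j$.

(i) If $0<\|x\|_\infty\le1$ and

$$\theta\max\Big\{1,\ \kappa^{-1}\sqrt{\|x\|_2^2+|\mathcal I|\delta^2}\Big\}\le\delta,$$

then $Q_{\mathcal{II}}$ is invertible and $\|Xx\|_\infty\le\delta$.

(ii) If $\beta\theta\le\delta$, $\rho'>0$ and $\rho'^2+|\mathcal I|\delta^2\le\rho^2$, then $Q_{\mathcal{II}}$ is invertible, and every $x\in C_{\rho'}$ satisfies $\|Xx\|_\infty\le\delta$ and $\hat x\in C_\rho$. In particular, $h_{\rho'}(R_m)\le h_\rho(Q_m)$.

*Proof:* For any $z$,

$$|r_j\cdot z|\le h_\kappa(r_j)\max\{\|z\|_\infty,\|z\|_2/\kappa\}.$$

Under (i), the affine map $w\mapsto(-r_j\cdot(w,x)/Q_{jj})_{j\in\mathcal I}$ therefore sends $[-\delta,\delta]^{\mathcal I}$ into itself. Its Lipschitz constant in $\ell_\infty$ is at most $\theta\max\{1,\sqrt{|\mathcal I|}/\kappa\}$. This is less than one, because $\delta<1$ and $x\neq0$. Hence $Q_{\mathcal{II}}$ is invertible, and the fixed point $Xx$ lies in this cube. Part (ii) follows from (i) and (7). ∎

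**Lemma 5:** Let $Q$ be minor-maximal of order at most $n$, and let $1<\rho\le\sqrt n$. Suppose that $h_\rho(Q_m)\le\lambda=1+\varepsilon$ for all $m$, where $\varepsilon=t\kappa^2/(\rho\sqrt n)$ and $0<t\le1/10$. Then, after a permutation of the columns, $|Q_{mm}|\ge1-8t\varepsilon$ for all $m$.

*Proof:* Put $\delta=\frac52\beta\varepsilon=\frac52t\kappa/\sqrt n$. For $0\le k\le n$, define $\rho_k^2=\rho^2-k\delta^2$ and $\kappa_k^2=\rho_k^2-1$. Since $\varepsilon\le\frac1{10}\min\{1,\kappa^2\}$, we have

$$\kappa_k^2\ge\tfrac{15}{16}\kappa^2,\qquad \lambda<\min\{\rho_k,\sqrt2\},\qquad \frac{\rho_k}{\kappa_k}\cdot\frac{2\varepsilon}{1-\varepsilon}\le\delta<1. \tag{8}$$

We eliminate one row and one column at a time. Suppose that the Schur complement after $k$ steps has rows of $h_{\rho_k}$ norm at most $\lambda$. It is minor-maximal, so Hadamard's inequality provides a row of Euclidean norm at least one.

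By Lemma 3(iii) and (8), a largest entry of this row has modulus $a\ge1-\varepsilon$. By Lemma 3(i), the remainder $r$ of the row satisfies $h_{\kappa_k}(r)\le2\varepsilon$. Now (6) and (8) give $\|r\|_2\le\delta a$, and therefore

$$a\ge(1+\delta^2)^{-1/2}\ge1-\delta^2/2 .$$

Take this entry as the next pivot. Lemma 4(ii), with $\theta=2\varepsilon/(1-\varepsilon)$, shows that the new rows have $h_{\rho_{k+1}}$ norm at most $\lambda$. The elimination thus runs to completion.

Relabel so that the $m$th pivot is in position $(m,m)$. Extend $e_m$ backwards through the preceding $m-1$ steps, using Lemma 4(ii) each time. The resulting vector $x$ has $x_m=1$ and $|x_j|\le\delta$ for $j\ne m$. By (7), $Q_m\cdot x$ is the $m$th pivot.

Put $d=\lambda-|Q_{mm}|$ and $r_m=Q_m-Q_{mm}e_m$. Lemma 3(i) gives $h_\kappa(r_m)\le d$, so (6) yields

$$1-\delta^2/2\le|Q_{mm}|+\delta\|r_m\|_1\le\lambda-d+\tfrac52td .$$

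Since $\beta^2\varepsilon\le t$, we have $\delta^2/2\le\frac{25}8t\varepsilon$. Consequently,

$$d\le\frac{1+25t/8}{1-5t/2}\,\varepsilon\le(1+8t)\varepsilon .\qquad ∎$$

*Proof of Theorem 2:* For $\varepsilon>0$, apply Lemmas 1 and 5 with $n=p$. By Lemma 3(i), the off-diagonal part of every row satisfies

$$\frac{h_\kappa(r_m)}{|Q_{mm}|}\le\frac{1.8\,\varepsilon}{0.92}\le2\varepsilon .$$

Both bounds follow from (6) with $n=p-1$. The case $\varepsilon=0$ follows by monotonicity in $\lambda$. ∎

### C. Upper Bound in Theorem 3

Theorem 2 covers $t=0$, so let $0<t<1$. We eliminate all but $O(\sqrt p)$ rows in one step, and then apply Lemma 5 to the rest.

Fix $t'\in(t,1)$ and $\zeta\in(0,1]$ with $(1+\zeta)t<t'$, and put $\omega=\zeta/(8\beta^2)$. Below, $p$ is large, and all estimates are uniform over the data and the maximizer.

*Step 1: Choice of the pivots.* Let $Q$ be as in Lemma 1(i). In each row choose an entry of largest modulus $a_m$, called its *peak*. Let $r_m$ be the rest of the row, and put $d_m=\lambda-a_m$. Then $h_\kappa(r_m)\le d_m$ and $h_\rho(r_m)\le\beta d_m$.

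Call a row *concentrated* if $d_m\le\omega$. Among the concentrated rows that peak in a given column, choose one with the largest $a_m$ as their *leader*. Permute the columns so that the leaders peak on the diagonal. Let $\mathcal I$ be the set of leaders with $d_m\le(1+\zeta)\varepsilon$. If $\mathcal I$ contains all rows, (10) below already holds, so assume that it does not.

Lemma 4(ii) applies with

$$\theta=t'\varepsilon_*,\qquad \delta=\frac{t'\kappa}{\sqrt p},\qquad \rho'^2=\rho^2-t'^2\kappa^2>1 .$$

Hence $R$ is minor-maximal and $h_{\rho'}(R_m)\le\lambda$. Define a linear map $\Phi$ on row vectors by $\Phi(q)\cdot x=q\cdot\hat x$. By (7), it sends the rows in $\mathcal I$ to zero and the other rows to those of $R$. Since $C_{\rho'}$ contains the unit ball, each row of $X$ has Euclidean norm at most $\delta$, and

$$\|\Phi(q)\|_2\le h_\rho(q),\qquad \sum_{m\notin\mathcal I}\|Xe_m\|_2^2\le p\delta^2\le\kappa^2. \tag{9}$$

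*Step 2: The order $n$ of $R$ is $O(\sqrt p)$.* We divide its rows into four classes.

(a) *Rows that are not concentrated.* By Lemma 3(iii), they satisfy $\|Q_m\|_2\le\lambda(1-c)$, where $c=\min\{1-1/\bar\rho,\ \omega/4\}$. All rows of $Q$ have norm at most $\lambda$, and $|\det Q|\ge1$. Hadamard's inequality therefore limits this class to $p\varepsilon/c=O(\sqrt p)$ rows.

(b) *Leaders with $\|Xe_m\|_2>\omega$.* By (9), there are at most $\kappa^2/\omega^2$ of them.

(c) *The other leaders outside $\mathcal I$.* Here $R_m=Q_{mm}e_m+w$ with $w=\Phi(r_m)$. We have $\|w\|_2\le\beta d_m$ and $|w_m|\le\|r_m\|_2\|Xe_m\|_2\le\beta\omega d_m$. Using $d_m\le\omega$ and $a_m\ge\frac12$, we obtain

$$\|R_m\|_2^2\le a_m^2+2a_m\beta\omega d_m+\beta^2d_m^2\le(a_m+2\beta^2\omega d_m)^2 .$$

As $d_m>(1+\zeta)\varepsilon$, this gives

$$\|R_m\|_2\le\lambda-(1-\zeta/4)d_m\le1-\zeta\varepsilon/2 .$$

(d) *Concentrated rows that are not leaders.* Cancel the peak of such a row of $Q$ by subtracting a multiple of its leader. The multiplier has modulus at most one, so the result has $h_\rho$ norm at most $2\beta\omega\le\frac14$. By (9), its image under $\Phi$ has Euclidean norm at most $\frac14\le1-\zeta\varepsilon/2$. These operations preserve $\det R$, because the image of a leader is either zero or an unmodified row of $R$.

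Classes (a) and (b) contain $n_0=O(\sqrt p)$ rows of $R$, each of norm at most $\lambda$. Hadamard's inequality now gives

$$1\le|\det R|\le(1+\varepsilon)^{n_0}(1-\zeta\varepsilon/2)^{n-n_0}.$$

Thus $n\le(1+2/\zeta)n_0=O(\sqrt p)$.

*Step 3: The remaining rows.* Apply Lemma 5 to $R$, with the fixed radius $\rho'$ and an order bound proportional to $\sqrt p$. The parameter called $t$ in that lemma is then $O(p^{-1/4})$. After permuting the columns outside $\mathcal I$, we obtain $|R_{mm}|\ge1-o(\varepsilon)$.

From now on, let $d_m=\lambda-|Q_{mm}|$ and let $r_m$ be the off-diagonal part of row $m$. We still have $h_\kappa(r_m)\le d_m$, and nothing changes for $m\in\mathcal I$.

Put $\sigma'=\sigma(t')$. By (5),

$$\theta\max\{1,\kappa^{-1}\sqrt{1+\sigma'^2\kappa^2}\}=\sigma'\kappa/\sqrt p .$$

Lemma 4(i), with this number in place of $\delta$, gives $\|Xe_m\|_\infty\le\sigma'\kappa/\sqrt p$. For $m\notin\mathcal I$, (6) and (7) then yield

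$$1-o(\varepsilon)\le|R_{mm}|\le|Q_{mm}|+\frac{\sigma'\kappa}{\sqrt p}\|r_m\|_1\le\lambda-(1-\sigma')d_m .$$

Together with the definition of $\mathcal I$, this shows that

$$d_m\le\frac{(1+\zeta+o(1))\,\varepsilon}{1-\sigma(t')}\qquad\text{for all }m. \tag{10}$$

By (6), $V_2=O(\varepsilon)$. Since $\varepsilon\sqrt p/\kappa\to t\kappa/\rho$, (6) also gives

$$\limsup V_1\le\frac{(1+\zeta)\,t\kappa}{\rho\,(1-\sigma(t'))}.$$

Letting $t'\downarrow t$ and $\zeta\downarrow0$ proves the upper bound.

### D. Lower Bound in Theorem 3

The case $t=0$ is trivial and $t=\infty$ follows by monotonicity, so assume that $0<t<\infty$. Fix $\sigma\in(0,1]$ with $g(\sigma)<t$. Define

$$x=e_1+\sigma\kappa f,\qquad u=\begin{cases}x/\|x\|_2^2,&\|x\|_2\ge\kappa,\\ e_1,&\|x\|_2<\kappa .\end{cases}$$

Then $u\cdot x=1$. The product $\xi=x_ju_j=O(1/p)$ is the same for all $j\ge2$, and $u_1=1-(p-1)\xi\ge\rho^{-2}$. Put $\mu=1+\xi/u_1$, and let $N$ have the rows

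$$N_j=\mu(e_j-x_ju),\qquad j=2,\dots,p .$$

Note that $Nx=0$. Using Lemma 3(ii) in the first case for $u$, and the $\ell_1$ bound in the second, we get

$$h_\rho(N_j)\le\mu\Big(1+\frac{x_j\kappa}{\max\{\kappa,\|x\|_2\}}\Big)=1+(g(\sigma)+o(1))\varepsilon_*\le\lambda$$

for large $p$.

Next we compute $M(N)$.

- A minor whose row and column indices form the same set of size $k$ equals $\mu^k(1-k\xi)$. By the choice of $\mu$, this is nondecreasing for $0\le k\le p-1$.
- If exactly one row index $i$ is not a column index, and $j$ is the extra column index, a minor of order $k$ has modulus $\mu^kx_iu_j\le\mu^{p-1}u_1$.
- Every other minor has two proportional rows and vanishes.

Hence $M(N)=\mu^{p-1}u_1$, and it is attained on the columns $2,\dots,p$.

Let $q$ satisfy $h_\rho(q)\le\lambda$ and $q\cdot x\ge1$, and place it above $N$ as a first row. The cofactors of this row form a null vector of $N$, so they equal $M(N)x$. The resulting square matrix thus has determinant $M(N)\,q\cdot x\ge M(N)$. One of its largest minors therefore uses the row $q$. By Lemma 1(ii), there are data satisfying (A2) for which $q$ is a row of a global maximizer.

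For $\sigma<1$, choose

$$q=(\lambda-\kappa b)e_1+bf,\qquad b=\frac{\varepsilon}{\kappa(1-\sigma)} .$$

Then $q\cdot x=1$, and Lemma 3(ii) gives $h_\rho(q)\le\lambda$ for large $p$. The interference ratio of a row is smallest when the row is assigned to its largest entry. Therefore

$$V_1\ge\frac{b\sqrt{p-1}}{\lambda-\kappa b}\longrightarrow\frac{t\kappa}{\rho(1-\sigma)} .$$

Let $\sigma\uparrow\sigma(t)$ if $t<1$, and let $\sigma\uparrow1$ if $t\ge1$. This proves both statements about $V_1$.

If $t>1$, we may also take $\sigma=1$ and $q=\lambda x/\rho^2$. This row has Euclidean interference ratio $\kappa$, so $V_2\ge\kappa$. Theorem 3 is proved. ∎

## V. EXTENSION TO COMPLEX SIGNALS

Let the sources, $H$ and $W$ be complex. The complex criterion of [1] is the volume ratio of the $2p$ real and imaginary parts of the outputs. We keep $\Delta$ real and diagonal, so each source has a square reference box. We regard $K$ as a subset of $\mathbb C^p=\mathbb R^{2p}$, and let $B=[-1,1]^{2p}$.

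**Theorem 4:** Let $p\ge2$ and $\lambda^{-1}B\subseteq K\subseteq B$, with $1\le\lambda<\sqrt2$. Every global maximizer of the complex criterion satisfies $D_1(Q)\le\tau(\lambda)$. The phase $\phi$ of the dominant entry of each row satisfies $|\sin2\phi|\le\lambda^2-1$. Each bound is attained.

*Proof:* Put $h(q)=\max_{x\in K}\operatorname{Re}(q\cdot x)$. The criterion is proportional to

$$\frac{|\det Q|^2}{\prod_m h(Q_m)\,h(iQ_m)} .$$

Scale the rows so that $h(Q_m)h(iQ_m)=1$. The inner inclusion, applied to both factors, gives

$$\sum_j\big(|\operatorname{Re}Q_{mj}|+|\operatorname{Im}Q_{mj}|\big)\le\lambda. \tag{11}$$

In particular, $\|Q_m\|_1\le\lambda$. Since $h(e_j)h(ie_j)\le1$, the exchange in Lemma 1(i) shows that $Q$ is minor-maximal. The upper bound argument of Theorem 1 is valid over $\mathbb C$, so $D_1\le\tau(\lambda)$.

With $a$ and $b$ as in that argument, (3) and (11) give

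$$a(|\cos\phi|+|\sin\phi|)+b\le\lambda(a+\varepsilon b).$$

As $\lambda\varepsilon<1$, it follows that $|\cos\phi|+|\sin\phi|\le\lambda$. Squaring gives the phase bound.

For equality we apply Lemma 1(ii) in $\mathbb R^{2p}$. For the first bound, let $N$ act by the matrix (4) on both the real and the imaginary parts of the first two sources. For the second, let $N$ rotate the first source by an angle with $|\cos\phi|+|\sin\phi|=\lambda$. In both cases $M(N)=1$, and completing $N$ by coordinate rows gives a real maximizer that is complex linear. ∎

## VI. COMPARISON WITH ARBITRARY METHODS

We return to real signals. A *method* is any map from the mixture samples to a matrix $W$, and it may depend on $p$, $\rho$ and $\lambda$. Let $E_\nu(p,\rho,\lambda)$ be the infimum, over methods, of the supremum of $D_\nu(WH\Delta)$ over data satisfying (A2). Clearly $E_\nu\le V_\nu$.

**Theorem 5:** Let $p\ge2$ and $1<\rho\le\sqrt p$.

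(i) If $\lambda\ge\sqrt2$, then $E_1\ge1$. The same lower bound holds in the noise model of Corollary 1 when $\eta\ge3-2\sqrt2$.

(ii) If $\varepsilon\le\varepsilon_*$, then $E_1\ge\varepsilon\sqrt{p-1}/(2\kappa)$ and $E_2\ge\varepsilon/(2\bar\kappa)$.

(iii) If $p-1\ge\max\{4,\rho^2\}$ and $\varepsilon\ge2\rho/\sqrt{p-1}$, then $E_1\ge1/8$ and $E_2\ge1/(8\rho)$.

*Proof:* (i) Let $P$ be the regular $4n$-gon circumscribed about the unit disc, with $\pm e_1,\pm e_2$ among its side normals. Then $K=P\times[-1,1]^{p-2}$ lies between $B/\sqrt2$ and $B$. It is invariant under the rotations $T_l$ of the first two coordinates by $l\pi/(2n)$. Take its vertices as the mixture samples. Every choice $H=T_l$, $\Delta=I$ is then admissible.

Suppose that a method returns $W$ with $D_1(W)<1$. Some row $w$ is dominated by its first entry. For a suitable $l$, the first two entries of $wT_l$ form a vector within angle $\pi/(4n)$ of a diagonal.

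Assigning this row to source 1 or 2 gives a ratio of at least $\tan(\pi/4-\pi/(4n))$. Assigning it to a source $j>2$ gives at least $|w_1|/|w_j|>1$. Letting $n\to\infty$ proves $E_1\ge1$.

For the noise model, put $\eta=3-2\sqrt2$. Use the vertices of $(1+\eta)K$ together with those of all the cubes $(1-\eta)T_lB$. By the proof of Corollary 1, this set is admissible for every $H=T_l$.

For (ii) and (iii) we use two models with the same mixtures. Let all rows of $T$ and $T^{-1}$ have $h_\rho$ norm at most $\lambda$, and take the vertices of $K_T$ as the mixture samples. Since $TK_T=K_{T^{-1}}$, both $H=I$ and $H=T^{-1}$ are admissible with $\Delta=I$. Hence

$$E_\nu\ge\inf_W\max\{D_\nu(W),\,D_\nu(WT^{-1})\}. \tag{12}$$

(ii) Take $T=I+e_1w^{\mathsf T}$, with $w=(\varepsilon/\kappa)f$ for $\nu=1$ and $w=(\varepsilon/\bar\kappa)e_2$ for $\nu=2$. The condition $\varepsilon\le\varepsilon_*$ gives $\|w\|_\nu\le1$. It also gives $h_\rho(e_1\pm w)\le\lambda$, by Lemma 3(ii) or the $\ell_1$ bound.

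If $D_\nu(W)<\|w\|_\nu/2$, some row is proportional to $e_1+v$, with $v_1=0$ and $\|v\|_\nu<\|w\|_\nu/2$. In $WT^{-1}$ this row becomes $e_1+v-w$. Its ratio exceeds $\|w\|_\nu/2$ for source 1, and it is at least $2/3$ for any other source. Now apply (12).

(iii) Take

$$T=I-e_1e_1^{\mathsf T}-ff^{\mathsf T}+\rho fe_1^{\mathsf T}+\rho^{-1}e_1f^{\mathsf T}.$$

Then $T^2=I$. Its first row is $f/\rho$, and its other rows are $e_j+(\rho e_1-f)/\sqrt{p-1}$. Since $\rho f\in C_\rho$, we have $h_\rho(f)=\rho$. All rows therefore have $h_\rho$ norm at most $\lambda$.

Suppose that $D_1(W)<1/8$ or $D_2(W)<1/(8\rho)$. Then some row is proportional to $e_1+v$, with $v_1=0$ and $h_\rho(v)<1/8$. In $WT$ it becomes $f/\rho+z$, where $z=v+(v\cdot f)(\rho e_1-f)$. As $|v\cdot f|\le h_\rho(v)/\rho$, we have $h_\rho(z)<3/8$.

The vector $f/\rho$ has $h_\rho$ norm one and entries at most $1/2$. Every entry of the new row thus has modulus below $7/8$, and deleting any one entry leaves $h_\rho$ norm above $1/8$. Therefore $D_1(WT)\ge1/8$ and $D_2(WT)\ge1/(8\rho)$, and (12) applies. ∎

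*Remarks:*

- For $\rho=\sqrt p$, we have $\varepsilon_*\ge1/2$, so part (ii) gives $E_1\ge\varepsilon/2$ throughout the range of Theorem 1. The volume ratio is thus within a factor $2/(1-\lambda\varepsilon)<5$ of the best method. In the range of Theorem 2, it is within a factor $4$.
- For fixed $\rho$, Theorem 3 gives vanishing Euclidean interference when $\varepsilon\sqrt p$ tends to a limit below $\rho-1/\rho$. By part (iii), no method guarantees this when the limit exceeds $2\rho$.

## VII. NUMERICAL EXAMPLES

The following values are evaluations of the formulas above. Table II gives the exact worst case in Corollary 1, which is the same for every $p\ge2$.

| Noise level $\eta$ | 0.01 | 0.05 | 0.10 | 0.15 | $\uparrow 3-2\sqrt2\approx0.172$ |
|---|---|---|---|---|---|
| Worst-case $D_1$ | 0.021 | 0.119 | 0.305 | 0.675 | $\uparrow1$ |

TABLE II: Peak interference ratio under bounded noise.

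For Theorem 3, take $\rho=\sqrt2$. The threshold is $\varepsilon_*=1/\sqrt{2p}$, and $\sigma(t)=t/\sqrt{2-t^2}$. The limiting worst-case peak interference is about $0.57$ at $t=0.5$ and $3.64$ at $t=0.9$. The worst-case Euclidean interference tends to zero for every $t<1$, and it is eventually at least one for every $t>1$.

## VIII. CONCLUSION

The perfect separation theorem of [1] is the endpoint of an exact interference law. This law is independent of the number of sources and holds up to the factor $\sqrt2$, at which every method loses the guarantee. Under approximate scattering with a fixed radius $\rho>1$, the worst-case tolerance of the criterion is asymptotically $(\rho-1/\rho)/\sqrt p$.

Like the theorem they extend, these results concern global maximizers and do not address the convergence of iterative algorithms. The best threshold constant over all methods for fixed $\rho$ lies between $\rho-1/\rho$ and $2\rho$, and we leave its value open.
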